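\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Additive oracle complexity]{Additive oracle complexity of first order constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic first order algorithm for any convex program assembled from $m$ convex functions, each known through its own oracle and each with its own tolerance. The cost is additive, with an absolute constant. A function with tolerance $\epsilon$ contributes $O(1/\sqrt{\epsilon})$ calls if it is smooth and $O(1/\epsilon)$ calls if it is only Lipschitz, and the $O(1/\epsilon^{2})$ cost of nonsmoothness is paid once for the whole program. In particular, a system of $m$ Lipschitz convex inequalities can be solved with $O(m/\epsilon+1/\epsilon^{2})$ calls, in place of the classical $O(m/\epsilon^{2})$. For a smooth strongly convex objective under a linear metric inequality, $O(m/\sqrt{\epsilon}+1/\epsilon)$ calls to the constraints and $O(\log(1/\epsilon))$ gradients suffice. Both counts of constraint calls are optimal among deterministic algorithms.
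\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider the convex program
\begin{eqnarray}
 & \min & f(x)\label{eq:main}\\
 & \mbox{s.t.} & f_{j}(x)\leq0\mbox{ for }j\in\{1,\dots,m\}\nonumber\\
 & & x\in Q,\nonumber
\end{eqnarray}
where $Q\subset\R^{n}$ is a known closed convex set, and the convex functions $f,f_{1},\dots,f_{m}$ are known only through oracles. A \emph{call} returns the value and a subgradient of one function at one point. Checking a single point for feasibility already takes $m$ calls, so for large $m$ an iteration count says little about the effort involved. We ask how many calls a deterministic algorithm needs when the dimension is large.

\subsection{Subgradient and projection methods for \eqref{eq:main}}

For Lipschitz functions, the switching subgradient method \cite{Pol67}, \cite[Section 3.2.4]{Nes04} reaches accuracy $\epsilon$ in $O(1/\epsilon^{2})$ iterations. Each iteration may have to inspect every constraint, which gives $O(m/\epsilon^{2})$ calls. The lower bound of \cite{NY83} accounts for the factor $1/\epsilon^{2}$, but not for its product with $m$. We have found no better dimension free bound for a deterministic algorithm in the literature; see also \cite[Section 1.1]{CJJS21}.

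Our starting point is the paper of Pang \cite{Pang15}, who modifies the switching method with the aim of inspecting only a few constraints in most iterations. The worst case remains $O(m/\epsilon^{2})$ calls. He then considers a smooth strongly convex objective and constraints satisfying a linear metric inequality. Separately, these assumptions give linear convergence of gradient methods and of projection methods \cite{BB96}. For the two together, he shows that a generalization of Haugazeau's algorithm \cite{Hau68} needs $O(1/\epsilon)$ iterations, hence $O(m/\epsilon)$ calls to the constraints. His gradient based version uses $O(\frac{1}{\epsilon}\log\frac{1}{\epsilon})$ gradients of $f$. An example in \cite[Section 6]{Pang15} indicates that the order $1/\epsilon$ cannot be avoided, but does not say whether it has to be multiplied by $m$.

\subsection{Randomized algorithms and sliding}

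Random selection of constraints is studied in \cite{Ned11}, and more recently in \cite{GPB26}. For minimizing $\max_{j}f_{j}$, the randomized algorithm of \cite{ACJJS21}, which builds on \cite{CJJS21}, makes
\begin{equation}
O\Big(\big[m(\epsilon^{-1}\log m)^{2/3}+\epsilon^{-2}\big]\log^{2}(1/\epsilon)\Big)\label{eq:random}
\end{equation}
calls in expectation. This is optimal up to logarithms \cite{CJJS21}, and was extended to some robust objectives in \cite{CH22}. These algorithms rely on sampling to estimate gradients. For the average of $m$ Lipschitz functions, Woodworth and Srebro \cite{WS16} proved that deterministic algorithms need $\Omega(m/\epsilon)$ calls, and attained this bound with proximal oracles.

Another line of work counts the calls to different oracles separately. Sliding algorithms do this for the sum of a smooth and a nonsmooth function \cite{Lan16}, for two smooth functions \cite{LO22}, and for a nonsmooth function on a set given by projections \cite{TJNO20}. They nest a loop for one oracle inside a loop for the other.

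\subsection{Contributions of this paper}

In Section \ref{sec:alg}, we prove the main result, Theorem \ref{thm:main}. It applies to any convex program in which the unknown functions enter through inequalities $f_{j}(x)\leq\theta_{j}$. Let $Q$ have diameter at most $R$. Give $f_{j}$ a tolerance $\epsilon_{j}$ and a price $c_{j}$ per call. Let $G_{j}$ be the Lipschitz constant of a nonsmooth $f_{j}$, and $L_{j}$ that of the gradient of a smooth $f_{j}$. Then the total price of meeting all the tolerances is at most an absolute constant times
\[
\sum_{j\text{ smooth}}c_{j}\sqrt{\frac{L_{j}R^{2}}{\epsilon_{j}}}\;+\sum_{j\text{ nonsmooth}}c_{j}\frac{G_{j}R}{\epsilon_{j}}\;+\max_{j\text{ nonsmooth}}c_{j}\Big(\frac{G_{j}R}{\epsilon_{j}}\Big)^{2}.
\]
The last term is a maximum rather than a sum, and there is no logarithm of $m$.

In Section \ref{sec:lip}, we deduce that $O(m/\epsilon+1/\epsilon^{2})$ calls suffice to solve $m$ Lipschitz inequalities, or to minimize their worst case mean over any set of probability vectors. So up to $1/\epsilon$ constraints cost no more, in order of magnitude, than one does. In this range the bound is smaller than even the randomized bound \eqref{eq:random}. For \eqref{eq:main}, we get the same bound if the Lagrange multipliers are bounded, and lose a factor $\log\log(1/\epsilon)$ if there is no constraint qualification.

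In Section \ref{sec:sc}, we treat the strongly convex case, with the linear metric inequality stated for function values (Definition \ref{def:lmi}). The orders in $m$ and $\epsilon$ compare as follows.
\begin{center}
\medskip
\begin{tabular}{lcc}
\hline
 & \cite{Pang15} & This paper\\
\hline
Lipschitz case with bounded multipliers, calls & $m/\epsilon^{2}$ & $m/\epsilon+1/\epsilon^{2}$\\
Strongly convex case, calls to the $f_{j}$ & $m/\epsilon$ & $m/\sqrt{\epsilon}+1/\epsilon$\\
Strongly convex case, exact projections & $m/\epsilon$ & $m/\sqrt{\epsilon}$\\
Strongly convex case, gradients of $f$ & $\epsilon^{-1}\log(1/\epsilon)$ & $\log(1/\epsilon)$\\
\hline
\end{tabular}
\medskip
\end{center}
The orders in the last two rows, taken separately, are within reach of known smoothing and sliding techniques. The first two rows are the main new consequences.

In Section \ref{sec:lower}, we adapt the constructions of \cite{NY83,WS16} to show that no deterministic algorithm improves on the first three rows.

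Our bounds concern oracle calls. The algorithm stores $O(m)$ vectors, and solves an explicitly given convex problem between calls. For systems of inequalities, that problem is one projection onto $Q$ (Remark \ref{rem:work}).

\section{Preliminaries}

We write $d(x,C)$ for the Euclidean distance from $x$ to $C$, $P_{C}$ for the projection onto $C$, and $f^{+}=\max\{f,0\}$. Let $J$ be a finite set. The general problem that we solve is
\begin{equation}
\min\{\Phi(x,\theta):x\in\R^{n},\ \theta\in\R^{J},\ f_{j}(x)\leq\theta_{j}\mbox{ for all }j\in J\}.\label{eq:gen}
\end{equation}

\begin{defn}\label{def:setting}
(Setting for \eqref{eq:gen}) Let $Q$ be a compact convex set of diameter at most $R$, and let $x_{0}\in Q$. The functions $f_{j}:\R^{n}\to\R$ are convex, and $J$ is the disjoint union of $J_{0}$ and $J_{1}$.
\begin{enumerate}
\item For $j\in J_{0}$, the subgradients returned at points of $Q$ have norm at most $G_{j}$. A number $b_{j}$ with $|f_{j}-b_{j}|\leq G_{j}R$ on $Q$ is given, for example $b_{j}=f_{j}(x_{0})$.
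\item For $j\in J_{1}$, the gradient $f_{j}'$ is $L_{j}$-Lipschitz on $Q$.
\item The function $\Phi$ is known, convex and lower semicontinuous, with values in $\R\cup\{\infty\}$. Its domain is bounded and contains a feasible point of \eqref{eq:gen}. Every $(x,\theta)$ in its domain has $x\in Q$ and $|\theta_{j}-b_{j}|\leq G_{j}R$ for $j\in J_{0}$.
\end{enumerate}
Given tolerances $\epsilon_{j}>0$ and prices $c_{j}>0$, put
\[
K_{j}:=\begin{cases}G_{j}R/\epsilon_{j} & \mbox{if }j\in J_{0}\\ R\sqrt{L_{j}/\epsilon_{j}} & \mbox{if }j\in J_{1},\end{cases}\qquad M_{j}:=c_{j}K_{j},\qquad\Lambda:=\sum_{j\in J}M_{j}+\max_{j\in J_{0}}c_{j}K_{j}^{2},
\]
where an empty maximum is zero. We assume $K_{j}\geq1$, increasing $G_{j}$ or $L_{j}$ if needed. For $\gamma\geq0$, let
\[
V(\gamma):=\min\{\Phi(x,\theta):f_{j}(x)\leq\theta_{j}+\gamma\epsilon_{j}\mbox{ for all }j\in J\}.
\]
\end{defn}

Since $\Phi$ may be infinite, it can encode any number of known convex constraints on $(x,\theta)$ as well as an objective. The optimal value of \eqref{eq:gen} is $V(0)$.

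\begin{defn}\label{def:lmi}
(Linear metric inequality) Let $f_{1},\dots,f_{m}$ be convex and $1$-Lipschitz on $\R^{n}$, and let $C:=\{x:\max_{j}f_{j}(x)\leq0\}$ be nonempty. The \emph{linear metric inequality} holds with parameter $\kappa\geq1$ if
\[
d(x,C)\leq\kappa\max_{j}f_{j}^{+}(x)\mbox{ for all }x\in\R^{n}.
\]
\end{defn}

In \cite[Definition 2.4]{Pang15}, each $f_{j}^{+}(x)$ is divided by the norm of a subgradient, which gives a weaker condition. The two agree for distance functions. They are equivalent up to the value of $\kappa$ if the subgradients of violated constraints are bounded away from zero.

We now introduce a barrier function. For $\xi=(u,s)\in\R^{n}\times\R$, let
\[
\delta(\xi):=s-\sqrt{1+\|u\|^{2}},\qquad\Omega:=\{\xi:\delta(\xi)>0\}.
\]
On the open convex set $\Omega$, define
\[
\psi(\xi):=\log\Big(1+\frac{1}{\delta(\xi)}\Big)>0,\qquad\lambda(\xi):=-\psi'(\xi)=\frac{1}{\delta(\xi)(1+\delta(\xi))}\Big(\frac{-u}{\sqrt{1+\|u\|^{2}}},\,1\Big).
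\]

\begin{lem}\label{lem:barrier}
(One step inside the barrier) Let $\xi\in\Omega$ and $a=\delta(\xi)/8$. Let $\xi^{+}=\xi+a\zeta$, where $\zeta=(\zeta_{1},\zeta_{2})\in\R^{n}\times\R$ satisfies $\|\zeta_{1}\|+|\zeta_{2}|\leq4$. Then

(a) $\xi^{+}\in\Omega$ and $\|a\lambda(\xi)\|^{2}\leq1/32$.

(b) The vector $(q,\beta):=a\lambda(\xi^{+})$ satisfies $\|q\|\leq\beta\leq1/4$ and $\beta+a\geq1/12$.

(c) $\psi(\xi^{+})-\psi(\xi)\leq-a\langle\lambda(\xi^{+}),\zeta\rangle-\frac{1}{2}a^{2}\|\lambda(\xi^{+})-\lambda(\xi)\|^{2}$.
\end{lem}
\begin{proof}
We have $|\delta(\xi^{+})-\delta(\xi)|\leq4a$, so $4a\leq\delta(\xi^{+})\leq12a$. Together with $\|\lambda\|\leq\sqrt{2}/\delta$, this gives (a). It also gives (b), since
\[
\frac{1}{4}\geq\beta=\frac{a}{\delta(\xi^{+})(1+\delta(\xi^{+}))}\geq\frac{1}{12(1+12a)}\geq\frac{1}{12}-a.
\]
For (c), note that $\|\delta'\|^{2}\leq2$ and $0\preceq-\delta''\preceq I$. Hence the Hessian
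\[
\psi''=\Big[\frac{1}{\delta^{2}}-\frac{1}{(1+\delta)^{2}}\Big]\delta'(\delta')^{T}-\frac{\delta''}{\delta(1+\delta)}
\]
satisfies $0\preceq\psi''\preceq3\delta^{-2}I$. The convex function $\tilde{\psi}:=\psi+\langle\lambda(\xi^{+}),\cdot\rangle$ is minimized at $\xi^{+}$, and its gradient at $\xi$ is $\Delta:=\lambda(\xi^{+})-\lambda(\xi)$. Since $a\|\Delta\|\leq3\sqrt{2}/8$, we have $\delta\geq7a$ on the segment from $\xi$ to $\xi-a^{2}\Delta$. So $\psi''\preceq a^{-2}I$ on this segment, and
\[
\tilde{\psi}(\xi^{+})\leq\tilde{\psi}(\xi-a^{2}\Delta)\leq\tilde{\psi}(\xi)-\tfrac{1}{2}a^{2}\|\Delta\|^{2}.
\]
This is (c).
\end{proof}

\section{\label{sec:alg}An algorithm with a clock for each function}

Rescaling $x$, and changing $f_{j}$ and $\theta_{j}$ affinely for $j\in J_{0}$, we assume in this section that $R=1$, $G_{j}=1$ and $b_{j}=0$. With the tolerances rescaled accordingly, $K_{j}$, $\Lambda$ and $V$ do not change. Thus $\epsilon_{j}=1/K_{j}\leq1$ for $j\in J_{0}$, and $L_{j}=K_{j}^{2}\epsilon_{j}$ for $j\in J_{1}$.

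The algorithm builds a piecewise constant path $(z(t),\theta(t))$, $0\leq t\leq1$, in the domain of $\Phi$, and returns its mean. We write $Z(t)=\int_{0}^{t}z(\tau)\,d\tau$, and denote the means over $[0,t]$ by $\bar{z}(t)$ and $\bar{\theta}(t)$. The part of the path seen by the $j$th function is
\[
p_{j}(t):=\begin{cases}(z(t),\theta_{j}(t)) & \mbox{if }j\in J_{0}\\ z(t) & \mbox{if }j\in J_{1}.\end{cases}
\]
We form $p_{j}$ from any pair $(z,\theta)$ in the same way. Each $j$ divides time into its own \emph{epochs} $[t_{j},t_{j}+h_{j}]$, with one call per epoch.

\begin{algorithm}\label{alg:main}
(Algorithm with individual clocks) Consider the setting of Definition \ref{def:setting}. Let $\omega>0$ and $\nu:=3\Lambda/\omega$.

\medskip
01 \textbf{Procedure Open$(j)$:} Set $t_{j}=t$.

02 \quad If $j\in J_{0}$, set $a_{j}=\delta(\xi_{j})/8$, $h_{j}=a_{j}/K_{j}$ and $w_{j}=v_{j}+a_{j}\lambda(\xi_{j})$.

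03 \quad If $j\in J_{1}$, set $w_{j}=v_{j}$ and define $h_{j}$ by $\sqrt{t+h_{j}}=\sqrt{t}+1/(2K_{j}\sigma_{j})$.

04 \qquad Call $f_{j}$ at $y_{j}=(Z(t)+h_{j}v_{j})/(t+h_{j})$.

05 \qquad Set $\ell_{j}(\cdot)=f_{j}(y_{j})+\langle f_{j}'(y_{j}),\cdot-y_{j}\rangle$.

\medskip
06 \textbf{Procedure Close$(j)$:} Let $\bar{p}$ be the mean of $p_{j}(\cdot)$ over $[t_{j},t_{j}+h_{j}]$.

07 \quad If $j\in J_{0}$, call $f_{j}$ at $x$ to get $f_{j}(x)$ and $g\in\partial f_{j}(x)$. Compute
\[
\xi^{+}=\xi_{j}+a_{j}\big[\bar{p}-(x,f_{j}(x))+(0,\epsilon_{j})\big],\qquad(q,\beta)=a_{j}\lambda(\xi^{+}).
\]

08 \qquad Set $x\leftarrow P_{Q}\big(x-\frac{M_{j}}{\Lambda}(q+\beta g)\big)$.

09 \qquad Set $v_{j}\leftarrow\bar{p}+a_{j}[\lambda(\xi^{+})-\lambda(\xi_{j})]$, and then $\xi_{j}\leftarrow\xi^{+}$.

10 \quad If $j\in J_{1}$, set $\sigma_{j}\leftarrow\sigma_{j}+\|\bar{p}-v_{j}\|^{2}$, and then $v_{j}\leftarrow\bar{p}$.

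\medskip
11 \textbf{Step 0:} Set $t=0$ and $x=x_{0}$.

12 \quad For $j\in J_{0}$, set $\xi_{j}=(0,2)$ and $v_{j}=(x_{0},0)$.

13 \quad For $j\in J_{1}$, set $\sigma_{j}=1$ and $v_{j}=x_{0}$.

14 \quad Run Open$(j)$ for every $j\in J$.

15 \textbf{Step 1:} Let $(z,\theta)$ be a solution of
\begin{equation}
\min\Big\{\nu\Phi(z,\theta)+\sum_{j\in J}\frac{M_{j}}{2h_{j}}\|p_{j}-w_{j}\|^{2}:\ell_{j}(z)\leq\theta_{j}\mbox{ for all }j\in J_{1}\Big\}.\label{eq:master}
\end{equation}

16 \textbf{Step 2:} Choose $j$ with $t_{j}+h_{j}$ least, and let $t'=\min\{t_{j}+h_{j},1\}$.

17 \quad Give the path the value $(z,\theta)$ on $[t,t')$, and set $t\leftarrow t'$.

18 \quad If $t=1$, stop and return $(\bar{z}(1),\bar{\theta}(1))$.

19 \textbf{Step 3:} Run Close$(j)$, then Open$(j)$, and go to Step 1.
\end{algorithm}

The algorithm is well defined. Problem \eqref{eq:master} has a solution because $\ell_{j}\leq f_{j}$ and $\Phi$ has compact sublevel sets. The bracket in line 07 has a first component of norm at most $1$ and a last component of size at most $3$, so Lemma \ref{lem:barrier} applies and $\xi_{j}$ stays in $\Omega$. All calls are made at points of $Q$.

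\begin{rem}
(Roles of the variables) The output is never checked against the constraints. For $j\in J_{0}$, the vector $\xi_{j}$ records the accumulated difference between the path and the points seen on the graph of $f_{j}$, and $\xi_{j}\in\Omega$ certifies the $j$th constraint. The closer $\xi_{j}$ is to the boundary of $\Omega$, the more often $f_{j}$ is called, so no multipliers need to be known in advance. All nonsmooth functions are called at one moving point $x$, which is why the quadratic term in $\Lambda$ occurs once.
\end{rem}

\begin{rem}
(Origins of the ingredients) Giving each constraint a copy of the variable goes back to \cite{Pie84}. Line 08 is an incremental subgradient step \cite{NB01} with a correction $q$, and line 09 is a correction of the type introduced by Popov \cite{Pop80}. Lines 03 to 05 follow Nesterov's accelerated method \cite{Nes04} in the form of \cite{AT06}, with step lengths adapted to the movement of the iterates as in \cite{ENV21}. Running stiffer potentials on faster clocks is familiar from asynchronous integrators in mechanics \cite{LMOW03}.
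\end{rem}

A \emph{checkpoint} is the end of an execution of Step 3, or the moment of stopping. At a checkpoint we have $0<t\leq1$, and $t_{j}\leq t\leq t_{j}+h_{j}$ for all $j$. The closed epochs of $j$ cover $[0,t_{j}]$.

\begin{lem}\label{lem:feas}
(Feasibility of the mean) At every checkpoint,
\[
f_{j}(\bar{z}(t))\leq\bar{\theta}_{j}(t)+(1+2/t)\epsilon_{j}\mbox{ for all }j\in J.
\]
\end{lem}
\begin{proof}
Let $j\in J_{0}$, and put
\[
\hat{\xi}:=\xi_{j}+K_{j}\int_{t_{j}}^{t}\big[p_{j}(\tau)-(x_{0},f_{j}(x_{0}))+(0,\epsilon_{j})\big]\,d\tau.
\]
Since $K_{j}(t-t_{j})\leq a_{j}$, Lemma \ref{lem:barrier}(a) gives $\hat{\xi}\in\Omega$. Adding up the updates of line 07, in each of which $a_{j}=K_{j}h_{j}$, we get
\[
\hat{\xi}=(0,2)+K_{j}t\,\big(\bar{z}(t)-\hat{x},\ \bar{\theta}_{j}(t)-\hat{f}+\epsilon_{j}\big),
\]
where $(\hat{x},\hat{f})$ is a convex combination of points on the graph of $f_{j}$ over $Q$. Hence $f_{j}(\hat{x})\leq\hat{f}$. Every $(u,s)\in\Omega$ has $\|u\|<s$, and $f_{j}$ is $1$-Lipschitz on $Q$. So
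\[
f_{j}(\bar{z}(t))\leq\hat{f}+\|\bar{z}(t)-\hat{x}\|\leq\bar{\theta}_{j}(t)+\epsilon_{j}+\frac{2}{K_{j}t},
\]
which is the claim.

Now let $j\in J_{1}$. Put $\Psi(t):=t[f_{j}(\bar{z}(t))-\bar{\theta}_{j}(t)]$ and $\Psi(0):=0$. Consider any epoch $[t_{j},t_{j}+h_{j}]$, with the variables it was opened with, and a time $t>t_{j}$ in it that the path has reached. We have $\ell_{j}\leq f_{j}$ everywhere, $f_{j}\leq\ell_{j}+\frac{L_{j}}{2}\|\cdot-y_{j}\|^{2}$ on $Q$, and $\ell_{j}(z(\tau))\leq\theta_{j}(\tau)$ during the epoch. As $\ell_{j}$ is affine, these give
\[
\Psi(t)-\Psi(t_{j})\leq\tfrac{1}{2}L_{j}t\|\bar{z}(t)-y_{j}\|^{2}.
\]
The point $z':=\frac{1}{h_{j}}[Z(t)-Z(t_{j})+(t_{j}+h_{j}-t)\bar{z}(t)]$ lies in $Q$, and
\[
\bar{z}(t)-y_{j}=\frac{h_{j}}{t_{j}+h_{j}}(z'-v_{j}).
\]
Line 03 gives $h_{j}^{2}/(t_{j}+h_{j})\leq4(\sqrt{t_{j}+h_{j}}-\sqrt{t_{j}})^{2}=1/(K_{j}\sigma_{j})^{2}$. Therefore
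\begin{equation}
\Psi(t)-\Psi(t_{j})\leq\frac{\epsilon_{j}}{2\sigma_{j}^{2}}\|z'-v_{j}\|^{2}\leq\frac{\epsilon_{j}}{2}.\label{eq:smooth}
\end{equation}
At the end of a closed epoch, $z'=\bar{p}$, and $\sigma_{j}$ is replaced by $\sigma_{j}^{+}=\sigma_{j}+\|z'-v_{j}\|^{2}\leq2\sigma_{j}$. The middle term of \eqref{eq:smooth} is then at most $\epsilon_{j}(1/\sigma_{j}-1/\sigma_{j}^{+})$. So the closed epochs contribute at most $\epsilon_{j}$ in total, and $\Psi(t)\leq\frac{3}{2}\epsilon_{j}$ at a checkpoint.
\end{proof}

At a checkpoint, let $N_{j}$ be the number of calls made to $f_{j}$ so far. For $j\in J_{0}$, let $B_{j}$ be the sum of the numbers $\beta$ over these calls. Put
\[
D:=\sum_{j\in J_{0}}c_{j}B_{j}+\sum_{j\in J_{1}}M_{j}(\sigma_{j}-1)\geq0.
\]

\begin{lem}\label{lem:count}
(Counting calls) At every checkpoint, $\sum_{j\in J}c_{j}N_{j}\leq12(D+\Lambda)$.
\end{lem}
\begin{proof}
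For $j\in J_{0}$, the values of $a_{j}$ in the closed epochs add up to $K_{j}t_{j}\leq K_{j}$. Lemma \ref{lem:barrier}(b) gives $N_{j}\leq12(B_{j}+K_{j})$. For $j\in J_{1}$, the number $\sigma_{j}$ never decreases. So $\sqrt{t}$ grew by at least $1/(2K_{j}\sigma_{j})$ in each closed epoch, where $\sigma_{j}$ is the current value. Hence $N_{j}\leq2K_{j}\sigma_{j}+1\leq3K_{j}\sigma_{j}$. Multiply by $c_{j}$ and add.
\end{proof}

The next lemma bounds $D$ and the objective together.

\begin{lem}\label{lem:energy}
(Potential inequality) At every checkpoint,
\begin{equation}
\tfrac{1}{2}D+\nu t\big[\Phi(\bar{z}(t),\bar{\theta}(t))-V(0)\big]\leq3\Lambda.\label{eq:energy}
\end{equation}
\end{lem}
\begin{proof}
Let $(x^{*},\theta^{*})$ be any solution of \eqref{eq:gen}, and form $p_{j}^{*}$ from it. Define
\begin{align*}
E & :=\frac{\Lambda}{2}\|x-x^{*}\|^{2}+\sum_{j\in J}\frac{M_{j}}{2}\|v_{j}-p_{j}^{*}\|^{2}+\sum_{j\in J_{0}}M_{j}\psi(\xi_{j}),\\
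\Pi_{j}(\tau) & :=\frac{M_{j}}{h_{j}}\langle p_{j}(\tau)-w_{j},p_{j}(\tau)-p_{j}^{*}\rangle,
\end{align*}
where $h_{j}$ and $w_{j}$ belong to the epoch containing $\tau$. The pair $(x^{*},\theta^{*})$ is feasible for \eqref{eq:master}, so the optimality condition of that problem gives
\begin{equation}
\sum_{j\in J}\Pi_{j}(\tau)\leq\nu[V(0)-\Phi(z(\tau),\theta(\tau))].\label{eq:opt}
\end{equation}

We estimate the change of $E$ in one execution of Close$(j)$, marking new values by a superscript $+$. We shall use the identity
\begin{equation}
\tfrac{1}{2}\|v_{j}^{+}-p_{j}^{*}\|^{2}-\tfrac{1}{2}\|v_{j}-p_{j}^{*}\|^{2}=\langle v_{j}^{+}-v_{j},\bar{p}-p_{j}^{*}\rangle+\tfrac{1}{2}\|v_{j}^{+}-\bar{p}\|^{2}-\tfrac{1}{2}\|v_{j}-\bar{p}\|^{2}.\label{eq:three}
\end{equation}
If $j\in J_{1}$, then $v_{j}^{+}=\bar{p}$ and $v_{j}=w_{j}$, so
\begin{equation}
E^{+}-E=M_{j}\langle\bar{p}-w_{j},\bar{p}-p_{j}^{*}\rangle-\tfrac{1}{2}M_{j}(\sigma_{j}^{+}-\sigma_{j}).\label{eq:step1}
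\end{equation}

Suppose $j\in J_{0}$. Write $y=(x,f_{j}(x))$, $\pi=(q,\beta)$ and $e=v_{j}^{+}-\bar{p}=a_{j}[\lambda(\xi^{+})-\lambda(\xi_{j})]$. Then $v_{j}^{+}-v_{j}=\bar{p}-w_{j}+\pi$. By \eqref{eq:three}, the second term of $E$ changes by at most
\begin{equation}
M_{j}\langle\bar{p}-w_{j},\bar{p}-p_{j}^{*}\rangle+M_{j}\langle\pi,\bar{p}-p_{j}^{*}\rangle+\tfrac{1}{2}M_{j}\|e\|^{2}.\label{eq:A}
\end{equation}
By Lemma \ref{lem:barrier}(c) and $M_{j}\epsilon_{j}=c_{j}$, the third term changes by at most
\begin{equation}
-M_{j}\langle\pi,\bar{p}-y\rangle-c_{j}\beta-\tfrac{1}{2}M_{j}\|e\|^{2}.\label{eq:B}
\end{equation}
For the first term, $f_{j}(x)-\theta_{j}^{*}\leq f_{j}(x)-f_{j}(x^{*})\leq\langle g,x-x^{*}\rangle$ implies
\[
\langle\pi,y-p_{j}^{*}\rangle\leq\langle q+\beta g,x-x^{*}\rangle.
\]
Moreover $\|q+\beta g\|^{2}\leq4\beta^{2}\leq\beta$ and $M_{j}^{2}\leq c_{j}\Lambda$. As $P_{Q}$ is nonexpansive, the first term changes by at most
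\begin{equation}
-M_{j}\langle q+\beta g,x-x^{*}\rangle+\frac{M_{j}^{2}}{2\Lambda}\|q+\beta g\|^{2}\leq-M_{j}\langle\pi,y-p_{j}^{*}\rangle+\tfrac{1}{2}c_{j}\beta.\label{eq:C}
\end{equation}
When we add \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C}, the terms with $\pi$ and $e$ cancel, and
\begin{equation}
E^{+}-E\leq M_{j}\langle\bar{p}-w_{j},\bar{p}-p_{j}^{*}\rangle-\tfrac{1}{2}c_{j}\beta.\label{eq:step0}
\end{equation}

The function $p\mapsto\langle p-w_{j},p-p_{j}^{*}\rangle$ is convex. By Jensen's inequality, the first term on the right of \eqref{eq:step1} or \eqref{eq:step0} is at most the integral of $\Pi_{j}$ over the epoch. Let $E_{0}$ be the initial value of $E$. Summing over all closed epochs gives
\begin{equation}
E+\tfrac{1}{2}D\leq E_{0}+\sum_{j\in J}\int_{0}^{t_{j}}\Pi_{j}(\tau)\,d\tau.\label{eq:closed}
\end{equation}

It remains to account for the open epochs. For every $p$ we have $\langle p-w_{j},p-p_{j}^{*}\rangle\geq-\frac{1}{4}\|w_{j}-p_{j}^{*}\|^{2}$. Also $t-t_{j}\leq h_{j}$, and $\|w_{j}-v_{j}\|^{2}\leq1/32$ by Lemma \ref{lem:barrier}(a). Hence
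\[
-\sum_{j\in J}\int_{t_{j}}^{t}\Pi_{j}(\tau)\,d\tau\leq\sum_{j\in J}M_{j}\Big[\frac{1}{2}\|v_{j}-p_{j}^{*}\|^{2}+\frac{1}{64}\Big]\leq E+\frac{\Lambda}{64}.
\]
Combining this with \eqref{eq:closed} and \eqref{eq:opt}, we get
\[
\tfrac{1}{2}D+\nu\int_{0}^{t}[\Phi(z(\tau),\theta(\tau))-V(0)]\,d\tau\leq E_{0}+\frac{\Lambda}{64}.
\]
Initially $\|x-x^{*}\|\leq1$, $\|v_{j}-p_{j}^{*}\|^{2}\leq2$ and $\psi(\xi_{j})=\log2$. So $E_{0}\leq(\frac{3}{2}+\log2)\Lambda$, and the right side is less than $3\Lambda$. Jensen's inequality for $\Phi$ now gives \eqref{eq:energy}.
\end{proof}

\begin{thm}\label{thm:main}
(Additive oracle complexity) Consider Algorithm \ref{alg:main} in the setting of Definition \ref{def:setting}.

(a) If the algorithm stops, then its output $(\bar{z},\bar{\theta})$ satisfies
\[
\Phi(\bar{z},\bar{\theta})\leq V(0)+\omega\quad\mbox{and}\quad f_{j}(\bar{z})\leq\bar{\theta}_{j}+3\epsilon_{j}\mbox{ for all }j\in J.
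\]

(b) Suppose that
\begin{equation}
V(\gamma)\geq V(0)-2\gamma\omega\mbox{ for all }\gamma\geq0.\label{eq:calm}
\end{equation}
Then the algorithm stops, and the numbers $N_{j}$ of calls to the functions $f_{j}$ satisfy
\[
\sum_{j\in J}c_{j}N_{j}\leq516\Big(\sum_{j\in J}c_{j}K_{j}+\max_{j\in J_{0}}c_{j}K_{j}^{2}\Big).
\]
\end{thm}
\begin{proof}
Part (a) follows from Lemmas \ref{lem:feas} and \ref{lem:energy} at $t=1$. For (b), Lemma \ref{lem:feas} and \eqref{eq:calm} show that at every checkpoint
\[
t\big[\Phi(\bar{z}(t),\bar{\theta}(t))-V(0)\big]\geq t[V(1+2/t)-V(0)]\geq-2\omega(t+2)\geq-6\omega.
\]
Then \eqref{eq:energy} gives $D\leq42\Lambda$, and Lemma \ref{lem:count} gives $\sum_{j}c_{j}N_{j}\leq516\Lambda$. Each execution of Step 3 makes a call, so there are only finitely many of them.
\end{proof}

Condition \eqref{eq:calm} says that we ask for no more accuracy in the objective than the tolerances warrant. It holds for every $\omega>0$ if $\Phi$ is an indicator function. It holds for $2\omega\geq\sum_{j}y_{j}^{*}\epsilon_{j}$ if \eqref{eq:gen} has a Lagrange multiplier $y^{*}$.

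\begin{rem}
(Separate counts) Prices turn the theorem into bounds for individual oracles. For example, to minimize the sum of a smooth $f_{1}$ and a nonsmooth $f_{2}$, take $c_{1}=1/K_{1}$ and $c_{2}=1/K_{2}^{2}$. Then $\Lambda\leq3$, so $N_{1}=O(K_{1})$ and $N_{2}=O(K_{2}^{2})$. These are the bounds of gradient sliding \cite{Lan16}.
\end{rem}

\section{\label{sec:lip}Constrained optimization with Lipschitz functions}

In this section $Q$ has diameter at most $R$, and all prices equal $1$. In the first two theorems, all subgradients on $Q$ have norm at most $G$, and $K:=GR/\epsilon\geq1$. From here on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{thm}\label{thm:comp}
(Monotone compositions) Let $H:\R^{m}\to\R$ be a known convex function that is nondecreasing in each variable and satisfies $H(\theta+\gamma\mathbf{1})\leq H(\theta)+\gamma$ for $\gamma\geq0$. Let $F:=H(f_{1},\dots,f_{m})$. Then a point $\bar{z}\in Q$ with $F(\bar{z})\leq\min_{Q}F+\epsilon$ can be found deterministically with $O(mK+K^{2})$ calls.
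\end{thm}
\begin{proof}
Use $m$ calls to get $b_{j}=f_{j}(x_{0})$. Let $\Phi(x,\theta)=H(\theta)$ if $x\in Q$ and $|\theta_{j}-b_{j}|\leq GR$ for all $j$, and let $\Phi=\infty$ otherwise. Take $\epsilon_{j}=\omega=\epsilon/4$. Then $V(0)=\min_{Q}F$ and $V(\gamma)\geq V(0)-\gamma\epsilon/4$. Theorem \ref{thm:main} gives the number of calls, and $F(\bar{z})\leq H(\bar{\theta})+3\epsilon/4\leq V(0)+\epsilon$.
\end{proof}

One can take $H(\theta)=\sup_{p\in P}\langle p,\theta\rangle$ for any nonempty set $P$ of probability vectors. The choice $H(\theta)=\max_{j}\theta_{j}$ solves systems of inequalities.

\begin{rem}
(Feasibility under the linear metric inequality) Suppose Definition \ref{def:lmi} holds and $d(x_{0},C)\leq r$. Apply Theorem \ref{thm:comp} to $\max_{j}f_{j}$ on the ball of radius $r$ about $x_{0}$, with accuracy $r/(2\kappa)$. This gives $d(\bar{z},C)\leq r/2$ after $O(m\kappa+\kappa^{2})$ calls, and can be repeated. The usual bound for subgradient projections onto the most violated constraint is $O(m\kappa^{2})$ calls per halving.
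\end{rem}

\begin{thm}\label{thm:constr}
(Solving \eqref{eq:main} without a constraint qualification) Suppose \eqref{eq:main} is feasible, with optimal value $f^{*}$. Let $\rho$ be the least $\ell_{1}$ norm of a Lagrange multiplier, or $\infty$ if there is none. There is a deterministic algorithm, which is given neither $f^{*}$ nor $\rho$, that finds $\bar{z}\in Q$ with $f(\bar{z})\leq f^{*}+\epsilon$ and $\max_{j}f_{j}(\bar{z})\leq\epsilon$ in
\[
O\big((mK+K^{2})\log\log(4+\min\{\rho,K\})\big)
\]
calls.
\end{thm}
\begin{proof}
Let $\eta=\epsilon/4$. We apply Theorem \ref{thm:main} to $f_{0}:=f$ and $f_{1}^{+},\dots,f_{m}^{+}$, with all tolerances equal to $\eta$. Take $b_{0}=f(x_{0})$. By feasibility we can take $b_{j}=0$ for $j\geq1$. Let $\Phi(x,\theta)=\theta_{0}$ if $x\in Q$, $|\theta_{0}-b_{0}|\leq GR$ and $\theta_{1}=\dots=\theta_{m}=\eta$, and let $\Phi=\infty$ otherwise.

The function $W(s):=\min\{f(x):x\in Q,\ \max_{j\geq1}f_{j}(x)\leq s\}$ is convex for $s\geq0$. Put $\Gamma:=f^{*}-W(\eta)$, so that $0\leq\Gamma\leq\eta\min\{\rho,4K\}$. We have $V(0)=W(\eta)$ and
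\[
V(\gamma)\geq W(\eta+\gamma\eta)-\gamma\eta\geq V(0)-\gamma(\Gamma+\eta).
\]
Let run $i$ be Algorithm \ref{alg:main} with $\omega=2^{i}\eta$, abandoned if it exceeds $516\Lambda$ calls. By Theorem \ref{thm:main}(b), run $i$ succeeds whenever $2^{i+1}\eta\geq\Gamma+\eta$.

Try $i=0,1,2,4,8,\dots$ until a run succeeds. Then bisect to find a successful $i$ such that $i=0$ or run $i-1$ was abandoned. This takes $O(\log\log(4+\min\{\rho,K\}))$ runs, and in both cases $2^{i}\eta\leq\Gamma+\eta$. By Theorem \ref{thm:main}(a), the output of run $i$ satisfies $f_{j}(\bar{z})\leq4\eta$ for $j\geq1$, and
\[
f(\bar{z})\leq W(\eta)+(\Gamma+\eta)+3\eta=f^{*}+\epsilon.\qedhere
\]
\end{proof}

For feasibility problems, most of the calls can be replaced by tests with a yes or no answer. The number of subgradients then does not depend on $m$.

\begin{thm}\label{thm:tests}
(Feasibility updates) Let $A_{1},\dots,A_{m}$ be closed convex sets with a common point $x^{*}\in Q$, and let $r>0$. Suppose a test of $A_{j}$ at $x\in Q$ either accepts, in which case $x\in A_{j}$, or returns a halfspace that contains $x^{*}$ and has distance at least $r$ from $x$. Let $0<\epsilon\leq R$. Then a point $\bar{z}\in Q$ with $\max_{j}d(\bar{z},A_{j})\leq3\epsilon$ can be found deterministically with at most $84(mR/\epsilon+R^{2}/\epsilon^{2})$ accepting tests and at most $6R^{2}/r^{2}$ other tests.
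\end{thm}
\begin{proof}
Run Algorithm \ref{alg:main} with $f_{j}=d(\cdot,A_{j})$, $G_{j}=1$, $b_{j}=0$, $\epsilon_{j}=\epsilon$, and $\Phi$ the indicator function of $Q\times\{0\}$. Carry out the call in line 07 as follows. While the test of $A_{j}$ at $x$ returns a halfspace $S$, replace $x$ by $P_{Q}(P_{S}(x))$. Once it accepts, use $f_{j}(x)=0$ and $g=0$.

Each replacement lowers $\|x-x^{*}\|^{2}$ by at least $r^{2}$, so the loop ends. Lemmas \ref{lem:feas} and \ref{lem:count} are unaffected. In the proof of Lemma \ref{lem:energy}, with the solution $(x^{*},0)$, each replacement lowers $E$ by at least $\Lambda r^{2}/(2R^{2})$. After $U$ replacements, \eqref{eq:energy} therefore becomes
\[
\tfrac{1}{2}D+\frac{U\Lambda r^{2}}{2R^{2}}\leq3\Lambda.
\]
So $U\leq6R^{2}/r^{2}$ and $D\leq6\Lambda$. Lemma \ref{lem:count} bounds the number of accepting tests by $84\Lambda$.
\end{proof}

For a $G$-Lipschitz constraint $f_{j}(x)\leq0$, take $A_{j}=\{x:f_{j}(x)\leq G\epsilon\}$ and $r=\epsilon$. The replacements are then subgradient projections. The theorem also covers sets given only by separation oracles, if they all contain the ball of radius $r$ about $x^{*}$: one shifts the separating halfspace by $r$.

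\begin{rem}\label{rem:work}
(Work between calls) In Theorem \ref{thm:tests}, the solution of \eqref{eq:master} is the projection onto $Q$ of a weighted mean of $m$ vectors. Only one vector and its weight change in Step 3. With running sums, stored values of $Z(t_{j})$ and a priority queue, each test takes $O(n+\log m)$ arithmetic operations and at most two projections onto $Q$.
\end{rem}

\section{\label{sec:sc}The case of a strongly convex objective}

We turn to the problem of \cite[Sections 4 and 5]{Pang15}. The objective is accessed only through its values and gradients.

\begin{thm}\label{thm:sc}
(Strongly convex objective) Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Let $f_{1},\dots,f_{m}$ satisfy Definition \ref{def:lmi}, and let $x^{*}$ minimize $f$ on $C$. Suppose we are given $\mu$, $L$, $\kappa$, a point $x_{0}$, and $G\geq\max\{\|f'(x_{0})\|,\|f'(x^{*})\|\}$. For $0<\epsilon\leq G^{2}/(2\mu)$, a point $x$ with
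\begin{equation}
|f(x)-f(x^{*})|\leq\epsilon,\qquad\max_{j}f_{j}(x)\leq\frac{\epsilon}{\kappa G},\qquad\|x-x^{*}\|^{2}\leq\frac{2\epsilon}{\mu}\label{eq:goal}
\end{equation}
can be found deterministically with $O\big(\sqrt{L/\mu}\,\log\frac{G^{2}}{\mu\epsilon}\big)$ calls to $f$ and
\begin{equation}
O\Big(\frac{m\kappa G}{\sqrt{\mu\epsilon}}+\frac{\kappa^{2}G^{2}}{\mu\epsilon}\Big)\label{eq:sc}
\end{equation}
calls to the constraints. If $f_{j}=d(\cdot,C_{j})$ for closed convex sets $C_{j}$, so that a call is a projection, then the second term of \eqref{eq:sc} can be dropped.
\end{thm}
\begin{proof}
Let $F:=f+2\kappa G\max_{j}f_{j}^{+}$. Since $\langle f'(x^{*}),P_{C}(x)-x^{*}\rangle\geq0$, strong convexity and the linear metric inequality give
\[
f(x)-f(x^{*})\geq-\kappa G\max_{j}f_{j}^{+}(x)+\frac{\mu}{2}\|x-x^{*}\|^{2}.
\]
Hence
\begin{equation}
F(x)-f(x^{*})\geq\kappa G\max_{j}f_{j}^{+}(x)+\frac{\mu}{2}\|x-x^{*}\|^{2},\label{eq:growth}
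\end{equation}
and $F(x)\leq f(x^{*})+\epsilon$ implies \eqref{eq:goal}.

Put $r_{k}:=2^{1-k}G/\mu$ and $\eta_{k}:=\mu r_{k}^{2}/8$. Strong convexity gives $\|x_{0}-x^{*}\|\leq r_{0}$. Given $x_{k}$ with $\|x_{k}-x^{*}\|\leq r_{k}$, we shall find $x_{k+1}$ with $F(x_{k+1})\leq f(x^{*})+\eta_{k}$. Then $\|x_{k+1}-x^{*}\|\leq r_{k+1}$ by \eqref{eq:growth}.

Let $Q$ be the ball of radius $r_{k}$ about $x_{k}$. Put $f_{0}:=f$, $J_{1}=\{0\}$ and $J_{0}=\{1,\dots,m\}$. One call to each function at $x_{k}$ gives a box, of the size required in Definition \ref{def:setting}, that contains the values of $(f_{0},\dots,f_{m})$ on $Q$. On the product of $Q$ and this box, let
\[
\Phi(x,\theta)=\theta_{0}+2\kappa G\max\{0,\theta_{1},\dots,\theta_{m}\}.
\]
Take $\epsilon_{0}=\omega=\eta_{k}/8$, and $\epsilon_{j}=\eta_{k}/(16\kappa G)$ for $j\geq1$. Then $V(0)=\min_{Q}F\leq f(x^{*})$ and $V(\gamma)\geq V(0)-\gamma\eta_{k}/4$, so \eqref{eq:calm} holds. The output $x_{k+1}:=\bar{z}$ satisfies
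\[
F(x_{k+1})\leq\Phi(\bar{z},\bar{\theta})+\tfrac{3}{4}\eta_{k}\leq f(x^{*})+\tfrac{7}{8}\eta_{k}.
\]
Here $K_{0}=16\sqrt{L/\mu}$, and $K_{j}=K:=256\kappa G/(\mu r_{k})$ for $j\geq1$. The prices $c_{0}=1/K_{0}$ and $c_{j}=1/(mK+K^{2})$ give $\Lambda=2$. So this stage makes $O(K_{0})$ calls to $f$ and $O(mK+K^{2})$ calls to the constraints.

We stop after the first stage with $\eta_{k}\leq\epsilon$. Since $\eta_{0}=G^{2}/(2\mu)$, there are $O(\log\frac{G^{2}}{\mu\epsilon})$ stages. The number $K$ doubles from stage to stage and ends at $O(\kappa G/\sqrt{\mu\epsilon})$. This proves \eqref{eq:sc}.

If $f_{j}=d(\cdot,C_{j})$, run each stage with $\tilde{f}_{j}:=f_{j}^{2}/(2\epsilon_{j})$ in place of $f_{j}$. Its gradient $(x-P_{C_{j}}(x))/\epsilon_{j}$ is $(1/\epsilon_{j})$-Lipschitz, so we can put $j$ in $J_{1}$, with the same $K_{j}=K$ and price $1/(mK)$. The new penalty function $\tilde{F}$ has $\tilde{F}(x^{*})=f(x^{*})$, so $\tilde{F}(x_{k+1})\leq f(x^{*})+\frac{7}{8}\eta_{k}$ as before. Finally, $f_{j}\leq\tilde{f}_{j}+\epsilon_{j}/2$ gives $F\leq\tilde{F}+\eta_{k}/16$. The stage thus reaches the required accuracy with $O(mK)$ projections.
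\end{proof}

\section{\label{sec:lower}Lower bounds for deterministic algorithms}

An algorithm in this section is any deterministic rule that chooses its calls, at arbitrary points, and its output from the earlier answers. The two constructions below are those of \cite{NY83} and \cite{WS16}. We include the argument because we need the functions to be nonnegative with a common zero.

\begin{lem}\label{lem:hard}
(Resisting oracles) Let $m\geq2$ and $T\geq1$ be integers, and let $n>5T^{2}+mT$. Suppose an algorithm makes at most $\max\{T\lfloor m/2\rfloor,T^{2}\}$ calls. Then there are nonnegative $1$-Lipschitz convex functions $\varphi_{1},\dots,\varphi_{m}$ on $\R^{n}$ with a common zero in the unit ball, and oracles for them, such that the output $\hat{y}$ satisfies
\[
\frac{1}{m}\sum_{j=1}^{m}\varphi_{j}(\hat{y})\geq\frac{1}{4T}.
\]
\end{lem}
\begin{proof}
In both constructions, orthonormal vectors $e_{1},e_{2},\dots$ are chosen while the algorithm runs.

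Suppose there are at most $T^{2}$ calls. Let every $\varphi_{j}$ be
\[
\varphi(y)=\max_{1\leq i\leq4T^{2}}\Big(\frac{1}{2T}-\langle e_{i},y\rangle\Big)^{+},
\]
which vanishes at the unit vector $\frac{1}{2T}\sum_{i}e_{i}$. At the $k$th call, choose $e_{k}$ orthogonal to the first $k$ query points, and answer with the maximum over $i\leq k$. At that query point the later terms equal the $k$th, so the answer is valid for $\varphi$. Choose the remaining vectors orthogonal to all query points and to $\hat{y}$. Then $\varphi(\hat{y})\geq1/(2T)$.

Suppose instead that there are at most $T\lfloor m/2\rfloor$ calls. Adding calls if needed, divide them into $T$ rounds of $\lfloor m/2\rfloor$ calls. Let $\chi_{jk}=0$ if $\varphi_{j}$ is called in round $k$, and $\chi_{jk}=1$ otherwise. After round $k$, choose $e_{k}$ orthogonal to all query points so far, and also to $\hat{y}$ if $k=T$. Put $\alpha_{0}(y)=1/\sqrt{T}$, $\alpha_{k}(y)=\langle e_{k},y\rangle$, and
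\begin{equation}
\varphi_{j}(y)=\frac{1}{2\sqrt{T}}\sum_{k=1}^{T}\chi_{jk}|\alpha_{k-1}(y)-\alpha_{k}(y)|.\label{eq:chain}
\end{equation}
These functions are $1$-Lipschitz and vanish at the unit vector $T^{-1/2}\sum_{k}e_{k}$. A call to $\varphi_{j}$ in round $k$ is answered with the sum of the first $k-1$ terms. The $k$th term is absent, and the later terms vanish at the query point. So this partial sum is a minorant of $\varphi_{j}$ that is exact there, and the answer is valid. For each $k$, at least half of the $\chi_{jk}$ equal $1$. As $\alpha_{T}(\hat{y})=0$,
\[
\frac{1}{m}\sum_{j}\varphi_{j}(\hat{y})\geq\frac{1}{4\sqrt{T}}|\alpha_{0}(\hat{y})-\alpha_{T}(\hat{y})|=\frac{1}{4T}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
(Optimality of the bounds) Let $m\geq2$ and $0<\epsilon\leq1/36$. In large enough dimension, the following hold for every deterministic algorithm.

(a) Let $Q$ be the unit ball and $G=1$. Finding a point with $\max_{j}f_{j}\leq\epsilon$ for a system that is feasible in $Q$ takes $\Omega(m/\epsilon+1/\epsilon^{2})$ calls in the worst case. So does the task of Theorem \ref{thm:comp}, for every $H$ there that is symmetric and satisfies $H(\gamma\mathbf{1})=\gamma$ for all $\gamma$.

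(b) Let $\mu=L=1$, $G=2$ and $\kappa\geq2$. Achieving \eqref{eq:goal} takes $\Omega(m\kappa/\sqrt{\epsilon}+\kappa^{2}/\epsilon)$ calls to the constraints in the worst case, even if $f$ is known. If the constraints are distance functions, it takes $\Omega(m\kappa/\sqrt{\epsilon})$ projections.
\end{thm}
\begin{proof}
For (a), apply Lemma \ref{lem:hard} with $T=\lfloor1/(8\epsilon)\rfloor$ and $f_{j}=\varphi_{j}$. Symmetry and convexity give $H(\theta)\geq\frac{1}{m}\sum_{j}\theta_{j}$. So $F(\hat{y})\geq1/(4T)>\epsilon$, while $\min_{Q}F=0$. The maximum is one such $H$.

For (b), let $T=\lfloor\kappa/(12\sqrt{\epsilon})\rfloor\geq1$. For $(y,s)\in\R^{n}\times\R$, put
\[
f(y,s)=\tfrac{1}{2}\|y\|^{2}+\tfrac{1}{2}(s+1)^{2},\qquad f_{j}(y,s)=\sqrt{\frac{\epsilon}{2}}\,\varphi_{j}\Big(\frac{y}{\sqrt{\epsilon}}\Big)-\frac{s}{\kappa}.
\]
Each $f_{j}$ is $1$-Lipschitz, and a call to it is simulated by one call to $\varphi_{j}$. Raising $s$ by $\kappa\max_{j}f_{j}^{+}(y,s)$ gives a feasible point, so the linear metric inequality holds. The common zero of the $\varphi_{j}$ gives $f(x^{*})\leq(1+\epsilon)/2$. Hence $G=2$ is valid for $x_{0}=0$.

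Suppose $(y,s)$ satisfies \eqref{eq:goal}. Then $s\leq f(y,s)-\frac{1}{2}\leq\frac{3}{2}\epsilon$ and $f_{j}(y,s)\leq\epsilon/(2\kappa)$. So for every $j$,
\[
\varphi_{j}\Big(\frac{y}{\sqrt{\epsilon}}\Big)\leq\frac{2\sqrt{2\epsilon}}{\kappa}<\frac{1}{4T}.
\]
By Lemma \ref{lem:hard}, more than $\max\{T\lfloor m/2\rfloor,T^{2}\}$ calls are needed.

For the last claim, use \eqref{eq:chain} and $C_{j}:=\{f_{j}\leq0\}$. Since $f_{j}\leq d(\cdot,C_{j})$, the linear metric inequality and the preceding estimate carry over to the distance functions. In round $k$, answer a query by projecting onto the larger set defined by the first $k-1$ terms of \eqref{eq:chain}. This changes $y$ only in the span of $e_{1},\dots,e_{k-1}$, so the omitted terms still vanish. The projected point therefore lies in $C_{j}$, and is the projection onto $C_{j}$. Hence more than $T\lfloor m/2\rfloor$ projections are needed.
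\end{proof}

Two conclusions follow.
\begin{itemize}
\item In the strongly convex case, the order $1/\epsilon$ found in \cite{Pang15} is necessary for subgradient oracles, but its product with $m$ is not. The term that grows with $m$ is exactly of order $m/\sqrt{\epsilon}$.
\item The deterministic complexity of $m$ Lipschitz convex inequalities is $\Theta(m/\epsilon+1/\epsilon^{2})$. Randomized algorithms also need $\Omega(1/\epsilon^{2})$ calls (see \cite{CJJS21}), so randomization gains at most a constant factor for $m\leq1/\epsilon$. By \eqref{eq:random}, it gains a power of $1/\epsilon$ when $m=\epsilon^{-c}$ for a fixed $c>1$.
\end{itemize}
We do not know whether the double logarithm in Theorem \ref{thm:constr} is needed when the multipliers are unbounded.

\end{document}
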